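# ACCELERATED GRADIENT WITHOUT OVERSHOOT: THE EXACT ASYMPTOTIC RATE FOR CONVEX FUNCTIONS WITH A HÖLDER THIRD DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restart schemes repair an overshoot after the oracle has been called at the offending point. We show that on sufficiently smooth convex functions overshoot can be avoided altogether, at no asymptotic cost. Suppose that the gradient is $L$-Lipschitz, the third derivative is Hölder continuous, and a minimizer lies within distance $R$, with all constants fixed and known. We give a method that uses $N$ exact gradients, never queries a point higher than the previous one, and has error at most $(1+o(1))LR^2/(2N^2)$. This is half the worst-case error of the optimized gradient method under a Lipschitz gradient alone. We then prove that, in unrestricted dimension, no deterministic first-order method has a smaller constant on our class, whether or not it is monotone. Finally we find the optimal order of deterministic monotone methods when only the Hessian is Hölder continuous. They attain the order $N^{-2}$ exactly when the Hölder exponent is one.

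**Key words.** Accelerated gradient, restart, monotonicity, oracle complexity, convex optimization.

**AMS subject classifications.** 90C25, 90C60, 68Q25

## 1. Introduction.

Consider a convex function with an $L$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. With $N$ gradients, gradient descent reaches error $O(LR^2/N)$, and every step goes downhill. Nesterov's method [16] reaches $O(LR^2/N^2)$, but its momentum can carry it past the lowest point on its line of motion and up the other side.

The usual remedy is to detect the overshoot and restart [6, 20]. Kizilkale, Chandrasekaran and Gu [11], whose paper is our starting point, evaluate the gradient at a trial point and discard that point if the slope along the step has become positive. The accepted iterates then decrease the objective. However, the analysis in [11] does not give an accelerated rate, and gradient restart need not improve Nesterov's method either [2]. There are accelerated methods with monotone accepted iterates, based on comparing function values [3] or on line searches [18]. All of these schemes may still visit uphill points. The cubic Newton method [19] has rate $O(N^{-2})$ without doing so, but it uses full Hessians.

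We ask whether a first-order method can accelerate without ever overshooting, and what this costs. The answer depends on the smoothness of the objective. Our main result (Theorems 3.5 and 4.3) concerns functions whose third derivative is Hölder continuous with a fixed constant. Examples are the logistic loss and the log-sum-exp function used in [11]. On this class the best dimension-free worst-case error of a deterministic first-order method is

$$\Big(\frac12+o(1)\Big)\frac{LR^2}{N^2},$$

and it is attained by a method for which the restart test of [11] never fires.

To our knowledge both bounds are new even without the monotonicity requirement. Under a Lipschitz gradient alone, the exact constant in front of $LR^2/N^2$ is $1$. It is attained by the optimized gradient method of Kim and Fessler [10], and Drori [5] proved it optimal. For quadratics the constant is $1/8$ [14]. The closest related gain that we know is due to Van Scoy and Lessard [21], who improve the asymptotic iteration count of the triple momentum method by a factor $\sqrt2$ on strongly convex $C^2$ functions.

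Some extra smoothness is necessary. Suppose only that the Hessian is $\nu$-Hölder with constant $M$. Then the optimal error of deterministic monotone methods has order

$$\frac{LR^2}{N^2}+\min\Big\{\frac{LR^2}{N},\ \frac{MR^{2+\nu}}{N^{1+\nu}}\Big\}$$

(Theorem 5.3). If such a function is also strongly convex, the accelerated linear rate is asymptotically available without overshoot and without knowing the strong convexity constant (Theorem 6.1).

## 2. The Algorithm.

Norms are Euclidean norms and the induced operator norms. For $H\succeq0$ we write $\|y\|_H^2=y^THy$.

**Definition 2.1.** *Let $p=k+\nu$ with $k\in\{2,3\}$ and $0<\nu\le1$, and let $L,M,R>0$. The class $\mathcal F_p$ consists of the convex $C^k$ functions $f:\mathbb R^n\to\mathbb R$, in any dimension $n$, such that*

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \|\nabla^kf(x)-\nabla^kf(y)\|\le M\|x-y\|^\nu,$$

*and which have a minimizer $x^*$ with $\|x^*\|\le R$. We write $f^*=f(x^*)$.*

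A *method* starts at $x_0=0$ and chooses each $x_{k+1}$ deterministically from the exact values and gradients at $x_0,\dots,x_k$. It may depend on $n,p,L,M,R$ and $N$. Its error is $f(x_N)-f^*$. Every point at which the oracle is called belongs to the sequence, so there are no uncounted trial points.

**Definition 2.2.** *A method is* monotone *if $f(x_{k+1})\le f(x_k)$ for all $k$ and all $f$ in the class. It* never overshoots *if, for all such $k$ and $f$,*

$$\nabla f(x_{k+1})^T(x_{k+1}-x_k)\le0. \tag{1}$$

Condition (1) is the negation of the restart test of [11]. By convexity it makes $f$ nonincreasing along the whole polygonal path through the queries. Let $\mathcal E_p(N)$ be the infimum, over all methods, of the worst error on $\mathcal F_p$. Let $\mathcal E_p^{\downarrow}(N)$ be the same infimum over monotone methods. The methods in our upper bounds satisfy (1) and use no function values.

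We will use the standard properties of the gradient step $x^+=x-\nabla f(x)/L$. It satisfies (1), since $\|\nabla f(x^+)-\nabla f(x)\|\le\|\nabla f(x)\|$. It lowers $f$ by at least $\|\nabla f(x)\|^2/(2L)$. Finally,

$$\tfrac1L\big(f(x^+)-f^*\big)+\tfrac12\|x^+-x^*\|^2\le\tfrac12\|x-x^*\|^2. \tag{2}$$

For the rest of this section and in Section 3, let $p=3+\nu$. Replacing $f(x)$ by $4f(Rx)/(LR^2)$, and rescaling $M$, we assume $L=4$ and $R=1$. Put

$$m=\lceil N^{\nu/40}\rceil,\quad T=m+\tfrac14,\quad \theta=10^{-4}m^{-6},\quad \zeta=N^{-4},\quad N_0=\Big\lceil \frac Nm\Big\rceil,\quad J=\Big\lfloor\frac{N-N_0}{m+4}\Big\rfloor.$$

The method works in cycles. At the current point $x$ let

$$g=\nabla f(x),\qquad H=\nabla^2f(x),\qquad q(y)=g^Ty+\tfrac12\|y\|_H^2.$$

If $g=0$ the method stays at $x$ for good. Otherwise it runs the momentum update of [11] on the model $q$, with unit momentum and step size $4/L$. Any overshoot takes place in the model only.

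**Definition 2.3.** *The* model run *with initial velocity $v$ is the following recursion, in which $g_i=g+Hy_i$:*

$$y_0=\tfrac14v,\qquad y_1=y_0+v-\tfrac34g_0,\qquad y_{i+1}=y_i+(y_i-y_{i-1})-g_i\quad(1\le i<m).$$

*Its outputs are the displacement $s=y_m-\frac14g_m$ and the velocity $v_+=y_m-y_{m-1}-\frac12g_m$.*

A cycle needs the $m+2$ products $Hy_0,\dots,Hy_m,Hs$. We obtain them from short downhill steps.

**Definition 2.4.** *Let $\eta=\min\{\eta_0,\|g\|/(12(m+4))\}$, where $\eta_0>0$ is fixed in Lemma 3.3. The* probes *are the queries*

$$\tilde x_i=x+\eta\Big(-i\,\frac{g}{\|g\|}+\frac{e_i}{4}\Big),\qquad 1\le i\le m+3.$$

*Here $e_1=0$. For $i\ge2$, $e_i$ is the next vector to be multiplied by $H$, normalized unless it is zero. The estimate of $He_i$ is*

$$\frac4\eta\Big[\nabla f(\tilde x_i)-g-i\big(\nabla f(\tilde x_1)-g\big)\Big]. \tag{3}$$

We call the resulting method AWO.

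**Algorithm 1** Acceleration without overshoot

```
Take N_0 gradient steps from x_0 and call the result x
z = x,  t = sqrt(N_0)/2
repeat J times
    t_+ = T/2 + sqrt(t^2 + T^2/4)
    v = (z − x)/t_+
    Perform the model run with the estimates (3), giving ŝ and v̂_+
    Use the last probe x̃ to form an estimate ĥ of ŝ^T H ŝ
    Γ = (1 + θ) ĥ + 2M‖ŝ‖^p/θ + ζ
    β = minimizer over [0,1] of  β ∇f(x̃)^T ŝ + Γ β^2/2
    x_+ = x̃ + β ŝ                 (this point is queried)
    z_+ = x + t_+ v̂_+
    (x, z, t) = (x_+, z_+, t_+)
end
Repeat the last point until x_N has been produced
```

Each cycle makes $m+4$ queries. The point $z$ is never queried.

## 3. Convergence rate of AWO.

Throughout this section $N$ is sufficiently large, and $C$ and the implied constants depend only on $M$ and $\nu$. Let $t_j$ be the value of $t$ after $j$ cycles. Then

$$t_{j+1}^2-t_j^2=Tt_{j+1},\qquad 1\le T/2\le t_{j+1}-t_j\le T,\qquad t_J\le2N.$$

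Since $t_0\ge\frac12\sqrt{N/m}$, we have

$$m^{19}t_0^{-\nu}\to0. \tag{4}$$

In particular we may assume $m\ge2$, $T/t_0\le\theta/2$ and $64m^3\le t_0$.

The first lemma rests on the classical modified energy of the Störmer–Verlet scheme [9]. Such energies are applied to the heavy-ball method in [22].

**LEMMA 3.1.** *Let $D^2=\|g_0\|^2+\|v\|_H^2$. The exact model run satisfies*

$$q(s)+\tfrac12\|v_+\|^2\le\tfrac12\|v\|^2-D^2/32. \tag{5}$$

*There is a vector $u$ with $v_+=v-T(g+Hu)$ such that each $y\in\{u,s\}$ has the form*

$$y=\lambda v+r,\qquad 0\le\lambda\le T,\qquad\|r\|\le4m^3D. \tag{6}$$

*In particular $\|y\|_H\le9m^3D$.*

*Proof.* Put $w_i=y_{i+1}-y_i$. For $0\le i<m$, the formulas $v_i=w_i+\frac12g_i$ and $v_{i+1}=w_i-\frac12g_{i+1}$ consistently define $v_0,\dots,v_m$. We have $v_0=v-\frac14g_0$ and $v_m=v_+$. Let

$$E_i=q(y_i)+\tfrac12\|v_i\|^2-\tfrac18\|g_i\|^2.$$

Because $q$ is quadratic,

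$$E_{i+1}-E_i=q(y_{i+1})-q(y_i)-\tfrac12(g_i+g_{i+1})^Tw_i=0.$$

From $q(y_0)=\frac14g_0^Tv-\frac1{32}\|v\|_H^2$ we get

$$E_0=\tfrac12\|v\|^2-\tfrac1{32}\|v\|_H^2-\tfrac3{32}\|g_0\|^2.$$

From $H\preceq4I$ we get $q(s)\le q(y_m)-\frac18\|g_m\|^2$. This proves (5).

Next,

$$v-v_+=\tfrac34g_0+g_1+\dots+g_{m-1}+\tfrac12g_m.$$

The weights sum to $T$, so we take $u$ to be the corresponding convex combination of the $y_i$.

The gradients satisfy $g_{i+1}=(2I-H)g_i-g_{i-1}$. Hence, for $i\ge1$,

$$g_i=U_{i-1}(I-H/2)\,g_1-U_{i-2}(I-H/2)\,g_0,$$

where $U_i$ are the Chebyshev polynomials of the second kind and $U_{-1}=0$. We have $|U_{i-1}|\le i$ on $[-1,1]$. Also $g_1=(I-\frac34H)g_0+Hv$ has norm at most $2\|g_0\|+2\|v\|_H\le3D$. Thus $\|g_i\|\le4mD$ for $i\le m$.

Each of $y_0,\dots,y_m,s$ equals $\lambda v$, with $0\le\lambda\le T$, minus a nonnegative combination of the $g_i$. The total weight of that combination is at most $m(m+1)/2+1/4\le m^2$. This gives (6), and then $\|y\|_H\le TD+8m^3D\le9m^3D$. ∎

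Taylor's theorem alone does not make the model accurate enough for our purpose. We also use the fact that convexity bounds the third derivative in terms of the second. For $\nu=1$ this observation is due to Nesterov [17].

**LEMMA 3.2.** *The Hessian of $f$ is $(4+M)$-Lipschitz. At every point $x$, for all $y$, all positive $\ell\ge\|y\|$ and all $\beta\in[0,1]$,*

$$\|\nabla f(x+y)-g-Hy\|\le\frac{\|y\|_H^2}{2\ell}+M\ell^\nu\|y\|^2, \tag{7}$$

$$y^T\nabla^2f(x+\beta y)\,y\le(1+\theta)\|y\|_H^2+2M\|y\|^p/\theta. \tag{8}$$

*Proof.* For a unit vector $e$ and any $\ell>0$,

$$0\le y^T\nabla^2f(x\pm\ell e)\,y\le\|y\|_H^2\pm\ell\,\nabla^3f(x)[e,y,y]+M\ell^{1+\nu}\|y\|^2.$$

Therefore

$$|\nabla^3f(x)[e,y,y]|\le\|y\|_H^2/\ell+M\ell^\nu\|y\|^2. \tag{9}$$

Taking $\ell=1$ gives the first claim. The vector on the left of (7) differs from $\frac12\nabla^3f(x)[y,y,\cdot]$ by at most $\frac M2\|y\|^{2+\nu}$, so (9) gives (7). The left side of (8) is at most

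$$\|y\|_H^2+|\nabla^3f(x)[y,y,y]|+M\|y\|^p.$$

For $y\ne0$, apply (9) with $\ell=\|y\|/\theta$ and use $\theta^{-\nu}\le\theta^{-1}$. ∎

**LEMMA 3.3.** *There is an $\eta_0>0$, depending only on $N,M,\nu$, with the following property. Suppose that a cycle starts with $\|x-x^*\|\le2$ and $\|z-x^*\|\le2$. Then all its steps satisfy (1). In terms of the exact outputs $s$ and $v_+$,*

$$f(x_+)\le f(x)+q(s)+\tfrac\theta2\|s\|_H^2+M\|s\|^p/\theta+\zeta, \tag{10}$$

$$\|x_+-x-\beta s\|\le\zeta,\qquad\|z_+-x-t_+v_+\|\le\zeta. \tag{11}$$

*Proof.* Put $\tilde x_0=x$. Each step $d=\tilde x_i-\tilde x_{i-1}$ has $\|d\|\le\frac32\eta$ and $g^Td\le-\frac12\eta\|g\|$. Also $\|\nabla f(\tilde x_i)-g\|\le4(m+4)\eta$. Hence

$$\nabla f(\tilde x_i)^Td\le-\tfrac12\eta\|g\|+6(m+4)\eta^2\le0.$$

Since the Hessian is $(4+M)$-Lipschitz, (3) differs from $He_i$ by $O(m^2\eta)$. The model run is a linear recursion of length $m$ with $\|H\|\le4$, $\|g\|\le8$ and $\|v\|\le4$. So the errors

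$$\hat s-s,\qquad\hat v_+-v_+,\qquad\tilde x-x,\qquad\hat h-\|s\|_H^2,\qquad\hat h-\hat s^T\nabla^2f(\tilde x)\hat s$$

tend to zero with $\eta_0$, uniformly over the class and over the admissible starting states. This gives (11) for small $\eta_0$.

Let $\phi(\beta)=f(\tilde x+\beta\hat s)$. For small $\eta_0$, inequality (8) at $\tilde x$ shows that $\Gamma>0$ and that $\phi''\le\Gamma$ on $[0,1]$. If the chosen $\beta$ is positive, then $\phi'(\beta)\le\phi'(0)+\Gamma\beta\le0$. So the last step also satisfies (1).

Since $\beta$ minimizes the quadratic upper bound on $[0,1]$,

$$f(x_+)\le f(\tilde x)+\nabla f(\tilde x)^T\hat s+\Gamma/2.$$

As $\eta_0\to0$, the right side converges uniformly to the right side of (10) minus $\zeta/2$. ∎

We measure progress by the usual potential for accelerated methods (see, for example, [13]):

$$V=t^2\big(f(x)-f^*\big)+\tfrac12\|z-x^*\|^2.$$

**LEMMA 3.4.** *If a cycle starts with $V\le1$ and $\|x-x^*\|\le2$, then*

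$$V_+\le V-\frac{t_+^2D^2}{64}+\frac{Cm^{18}}{t^{1+\nu}}+\frac7{N^2}, \tag{12}$$

$$\|x_+-x^*\|\le\max\{\|x-x^*\|,\sqrt2\}+4m^3D+\zeta. \tag{13}$$

*Proof.* We have $\|z-x^*\|\le\sqrt2$, so Lemma 3.3 applies. Put $\tau=T/t_+\le\theta/2$. By (6), $x+\beta s$ is within $4m^3D$ of the segment $[x,z]$. With (11) this proves (13).

Next, $\|v\|\le4/t$ and $\|g\|^2\le8(f(x)-f^*)\le8/t^2$. Thus $D\le\|g\|+3\|v\|\le15/t$. With $\rho=64m^3/t\le1$, (6) gives

$$\|u\|\le\rho,\qquad\|s\|\le\rho,\qquad\tau\|x+u-x^*\|\le3\tau\le\rho.$$

Let $\gamma=g+Hu$ and $\bar z=x+t_+v_+=z-\tau t_+^2\gamma$. Let $\bar V$ be $V_+$ with $\bar z$ in place of $z_+$. Expanding the squares and using $t_+^2-t^2=\tau t_+^2$, we get

$$\frac{\bar V-V}{t_+^2}=f(x_+)-f(x)+\frac{\|v_+\|^2-\|v\|^2}{2}+\tau B, \tag{14}$$

where $B=f(x)-f^*-\gamma^T(x-x^*)$.

Convexity at $x+u$, and then at $x$, gives

$$f^*\ge f(x)+g^Tu+\nabla f(x+u)^T(x^*-x-u).$$

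Therefore

$$B\le\|u\|_H^2+\|\nabla f(x+u)-\gamma\|\,\|x+u-x^*\|.$$

By (7) with $\ell=\rho/\theta$,

$$\tau B\le(\tau+\theta/2)\|u\|_H^2+M\rho^p/\theta.$$

Insert this bound, (10) and Lemma 3.1 into (14):

$$\frac{\bar V-V}{t_+^2}\le-\frac{D^2}{32}+81(\tau+\theta)m^6D^2+\frac{2M\rho^p}{\theta}+\zeta\le-\frac{D^2}{64}+\frac{2M\rho^p}\theta+\zeta.$$

Since $t_+\le2t$ and $p\le4$, we have $2Mt_+^2\rho^p/\theta\le Cm^{18}t^{-1-\nu}$. Also $t_+^2\zeta\le4N^{-2}$. By (4) it follows that $\bar V\le2$, and so $\|\bar z-x^*\|\le2$. Then (11) gives $V_+\le\bar V+3\zeta$, which proves (12). ∎

**THEOREM 3.5.** *Let $3<p\le4$. For all sufficiently large $N$, AWO never overshoots on $\mathcal F_p$, and*

$$f(x_N)-f^*\le\Big(1+O\big(N^{-(p-3)/40}\big)\Big)\frac{LR^2}{2N^2}.$$

*The threshold on $N$ and the implied constant depend only on $p$ and $MR^{p-2}/L$.*

*Proof.* Let $X_j$ and $V_j$ be the point and the potential after $j$ cycles. Let $D_j$ be the value of $D$ in the cycle that starts at $X_j$. We claim that

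$$V_j+\frac1{64}\sum_{i<j}t_{i+1}^2D_i^2\le\frac12+\frac1m,\qquad\|X_j-x^*\|\le2. \tag{15}$$

Summing (2) over the first $N_0$ steps gives $V_0\le\frac12$. So (15) holds for $j=0$, and $\|X_0-x^*\|\le1$.

Suppose that (15) holds up to $j$. Summing (12) bounds the left side of its first inequality, at index $j+1$, by

$$\frac12+Cm^{18}\sum_{i\ge0}(t_0+i)^{-1-\nu}+\frac7N.$$

By (4) this is at most $\frac12+\frac1m$. The Cauchy–Schwarz inequality now gives

$$\sum_{i\le j}D_i\le8\Big(\sum_{i\ge1}(t_0+i)^{-2}\Big)^{1/2}\le8t_0^{-1/2}.$$

So (13) and (4) yield

$$\|X_{j+1}-x^*\|\le\sqrt2+32m^3t_0^{-1/2}+N\zeta\le2.$$

This proves (15). By Lemma 3.3, no step overshoots.

Finally $t_J\ge JT/2=(1-O(1/m))N/2$. Hence

$$f(x_N)-f^*\le V_J/t_J^2\le(1+O(1/m))\,2/N^2.$$

Undoing the normalization multiplies this by $LR^2/4$. ∎

## 4. Optimality among all methods.

Quadratics are too easy to match Theorem 3.5. The hard functions of [5] give the constant $1$, so by that theorem they leave the class as $N$ grows. We construct a function that combines two classical examples: the quadratic path, and the smoothed maximum of shifted coordinates [8, 15]. Long paths delay the flow of information, and a very weak nonquadratic term links each path to the next.

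### 4.1. An Example.

Let $b_1=1$ and $b_{j+1}=b_j-b_j^2/2-b_j^3/4$. This sequence decreases to zero, and $1/b_{j+1}-1/b_j\to1/2$. Hence

$$jb_j\to2. \tag{16}$$

Let $\psi(t)=t^2/2$ for $|t|\le1$, and $\psi(t)=|t|-1/2$ otherwise. Then $t^2/2-\psi(t)$ is convex and nonnegative. Also $\psi(t)-bt\ge-b^2/2$ for $0\le b\le1$.

Fix an integer $K\ge1$. For $(\alpha,\beta)\in\mathbb R^K\times\mathbb R^K$ define

$$h_j=b_j(1-\alpha_j)-\sum_{i<j}\psi(\alpha_i-\beta_i)\quad(1\le j\le K),\qquad h_{K+1}=-\sum_{i\le K}\psi(\alpha_i-\beta_i),$$

and put $h=\max_jh_j$. Let $\Lambda$ be a common Lipschitz constant of the $h_j$, and put $\sigma=b_K^3/(20K\Lambda)$. Let $\bar h=\mathbb E\,h(\cdot+\sigma Z)$, where $Z$ has a smooth even density supported in the unit ball. We record three consequences.

- We have $|\bar h-h|\le b_K^3/4$.
- Over a distance $2\sigma$, each difference $h_j-h_l$ changes by at most $b_K^3/(5K)$.
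- Each derivative of $\bar h$ of positive order is bounded by a constant depending only on $K$ and the order.

For $m\ge K$, write a point $x\in\mathbb R^{K(m+1)}$ as $K$ consecutive blocks. Block $j$ is

$$\Big(\sqrt{m/K}\,\xi_{j,0},\ \xi_{j,1},\ \dots,\ \xi_{j,m-1},\ \sqrt{m/K}\,\xi_{j,m}\Big).$$

With $\alpha_j=\xi_{j,0}$ and $\beta_j=\xi_{j,m}$, define

$$Q(x)=\frac12\sum_{j=1}^K\sum_{i=1}^m(\xi_{j,i}-\xi_{j,i-1})^2,\qquad F(x)=Q(x)+\frac1m\bar h(\alpha,\beta).$$

We have $\nabla^2Q\preceq4I$. The scaling of the end coordinates gives

$$\|\nabla^k(F-Q)\|\le C_{K,k}\,m^{-1-k/2}\qquad(k\ge1). \tag{17}$$

**LEMMA 4.1.** *The function $F$ is convex. It has a minimizer $x^*$ with $F(x^*)\le0$ and $\|x^*\|^2\le Km(1+2/K)^3$.*

*Proof.* By the Cauchy–Schwarz inequality, the quadratic form

$$Q-\frac1{2m}\sum_{i\le K}(\alpha_i-\beta_i)^2 \tag{18}$$

is nonnegative, and hence convex. Since $t^2/2-\psi(t)$ is convex, every $Q+h_j/m$ is convex. So is their maximum $Q+h/m$. Average this function over the translations that shift $(\alpha,\beta)$ by $\sigma Z$. As $\mathbb EZ=0$, the result is $F$ plus a constant. Thus $F$ is convex.

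Let $x^*$ be the point with all $\xi_{j,i}=1+1/K$. There $h_j=-b_j/K$ for $j\le K$, and $h_{K+1}=0$. So $h=h_{K+1}$ within distance $2\sigma$ of the corresponding point $(\alpha,\beta)$. The function $h_{K+1}$ is nonpositive and even about that point. Therefore $\bar h\le0$ and $\nabla\bar h=0$ there. Since $Q$ and $\nabla Q$ vanish at $x^*$, it is a minimizer and $F(x^*)\le0$. Finally,

$$\|x^*\|^2=K(1+1/K)^2(m-1+2m/K).\qquad∎$$

**LEMMA 4.2.** *Suppose that $x$ is supported on the first $k<K(m+1)$ coordinates. Then $\nabla F(x)$ is supported on the first $k+1$ coordinates, and $F(x)\ge b_{K+1}/m$.*

*Proof.* Let coordinate $k+1$ lie in block $j$. Then $\beta_j=0$ and all later blocks vanish. For every $l>j$,

$$h_j-h_l\ge b_j(1-\alpha_j)+\psi(\alpha_j)-b_{j+1}\ge b_j-b_j^2/2-b_{j+1}=b_j^3/4.$$

So $h=\max_{l\le j}h_l$ within distance $2\sigma$. It follows that, near $x$, $\bar h$ depends only on the coordinates up to the first one of block $j$. The Hessian of $Q$ is tridiagonal, so the first claim follows.

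For the second claim, $\beta_K=0$ and the nonnegativity of (18) give

$$mQ+h_K\ge\alpha_K^2/2+b_K(1-\alpha_K)\ge b_K-b_K^2/2.$$

Now use $\bar h\ge h_K-b_K^3/4$. ∎

### 4.2. The Exact Rate.

**THEOREM 4.3.** *Fix $L,M,R>0$ and $2<p\le4$. Then*

$$\liminf_{N\to\infty}N^2\mathcal E_p(N)\ge LR^2/2.$$

*Consequently, for $3<p\le4$,*

$$\lim_{N\to\infty}N^2\mathcal E_p(N)=\lim_{N\to\infty}N^2\mathcal E_p^\downarrow(N)=\frac{LR^2}2.$$

*Proof.* Fix $K$. For large $N$ put

$$m=\lceil N/K\rceil,\qquad n=K(m+1)>N,\qquad R_m^2=Km(1+2/K)^3,\qquad L_m=4+C_{K,2}m^{-2},$$

and define

$$\tilde F(x)=\frac{LR^2}{L_mR_m^2}\,F\Big(\frac{R_m}{R}x\Big).$$

This function is convex, has an $L$-Lipschitz gradient, and has a minimizer of norm at most $R$. By (17), its nonquadratic part has derivatives of orders two, three and four bounded by $O(m^{-2})$, with a constant depending on $K,L,R$. The Hölder constant in Definition 2.1 is therefore also $O(m^{-2})$. So $\tilde F\in\mathcal F_p$ for large $N$.

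We now use the standard resisting rotation [4, 15]. Run any method in $\mathbb R^{2n}$ on $f(x)=\tilde F(U^Tx)$, choosing the orthonormal columns $u_1,\dots,u_n$ of $U$ during the run. Once $x_k$ is known, choose $u_{k+1}$ orthogonal to $x_0,\dots,x_k$ and to the earlier columns. At the end, choose any remaining columns orthogonal to all of $x_0,\dots,x_N$.

Then $U^Tx_k$ is supported on the first $k$ coordinates. By Lemma 4.2, the answer at $x_k$ involves only $u_1,\dots,u_{k+1}$, so the construction is consistent. The resulting $f$ lies in $\mathcal F_p$. Lemmas 4.1 and 4.2 give

$$f(x_N)-f^*\ge\frac{LR^2\,b_{K+1}}{L_mR_m^2\,m}.$$

Hence

$$\liminf_{N\to\infty}N^2\mathcal E_p(N)\ge LR^2\,\frac{Kb_{K+1}}{4(1+2/K)^3}.$$

Let $K\to\infty$ and use (16). The last assertion follows from $\mathcal E_p\le\mathcal E_p^\downarrow$ and Theorem 3.5. ∎

The hard functions are $C^\infty$, and each of their derivatives of order at least three tends uniformly to zero. So the constant stays at $1/2$ if we add fixed positive bounds on any finite number of higher derivatives.

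## 5. An algorithm for less smooth functions.

Now let $2<p\le3$, with general $L$ and $R$. Algorithm 2 follows the familiar principle that a large gradient gives descent, while a small one gives progress in an auxiliary point [1, 18]. Its new ingredient is a two-query line search that approaches the minimum from one side.

**Algorithm 2** One phase, with starting point $x$, target $\epsilon$, center $c$ and radius $R$

```
n = ⌈ (L R^2/ε)^{1/2} + (4M(4R)^p/ε)^{1/(p−1)} ⌉
z = c
repeat 12n times
    g = ∇f(x),  d = z − x
    if ‖g‖^2 ≥ Lε/n then
        x = x − g/L                                      (gradient step)
    else if g^T d ≥ −ε/2 then
        z = projection of z − n g/(2L) on the ball B(c,R)          (cut)
    else, with φ(t) = f(x + t d),                          (secant step)
        t_1 = min{ 1/n, −φ'(0)/(L‖d‖^2) };  query x + t_1 d
        a = (φ'(t_1) − φ'(0))/t_1,  ω = M ‖d‖^p n^{2−p}
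        t_2 = min{ 1/n, t_1 − φ'(t_1)/(a + ω) }
        x = x + t_2 d
    end if
end
```

**LEMMA 5.1.** *For any inputs, a phase makes at most $24n$ queries and satisfies (1). Suppose that initially $\|c-x^*\|\le R$, $\|x-x^*\|\le2R$ and $f(x)-f^*\le2\epsilon$. Then at the end $f(x)-f^*\le\epsilon$ and $\|x-x^*\|\le2R$.*

*Proof.* Consider a secant step. Since $\phi''\le L\|d\|^2$, we have $\phi'(t_1)\le0$, and so $t_2\ge t_1$. The mean value theorem and the Hölder condition give $|\phi''-a|\le\omega$ on $[0,1/n]$. Hence $\phi'(t_2)\le0$, which proves (1). The same bound shows that

$$t_2<1/n\quad\Longrightarrow\quad\phi'(t_2)\ge-2\omega/n. \tag{19}$$

Under the stated hypotheses $\|z-x^*\|\le2R$ throughout. The same bound holds for $x$, by (2) and because a secant step moves $x$ toward $z$. Thus $\|d\|\le4R$ and $\omega/n\le\epsilon/4$.

Suppose that $f(x)-f^*>\epsilon$ throughout the phase. We count its iterations in three groups.

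First, at a cut, convexity gives $g^T(z-x^*)\ge\epsilon/2$. So $\|z-x^*\|^2$ falls by at least

$$\frac{n\epsilon}{2L}-\frac{n\epsilon}{4L}\ge\frac{R^2}{4n}.$$

There are therefore at most $4n$ cuts.

Second, fewer than $2n$ iterations lower $f$ by $\epsilon/(2n)$ or more. Every gradient step does so. So does every secant step with $\phi'(t_2)<-\epsilon/2$, because then $t_2=1/n$ by (19).

Third, after any other secant step the new point satisfies

$$g^Td=(1-t_2)\phi'(t_2)\ge-\epsilon/2.$$

The next iteration, if there is one, is then a gradient step or a cut.

The total is at most $2(6n-1)+1<12n$, a contradiction. ∎

**LEMMA 5.2.** *There is an absolute constant $c>0$ such that, for $2<p\le3$ and $N\ge1$,*

$$\mathcal E_p^\downarrow(N)\ge c\min\{LR^2/N,\ MR^p/N^{p-1}\}.$$

*Proof.* Fix a smooth even convex function $\chi$ with $\chi(t)=|t|$ for $|t|\ge1$. Put $\sigma=R/(4N)$ and $G=c_0\min\{L\sigma,M\sigma^{p-1}\}$. On the real line define

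$$f_b(x)=G\sigma\,\chi\big((x-b)/\sigma\big)-Gb,\qquad0\le b\le R.$$

For a small absolute $c_0$, all these functions lie in $\mathcal F_p$. Also $f_b(x)=-Gx$ for $x\le b-\sigma$.

Run a monotone method on $f_R$. Suppose that $0=x_0\le\dots\le x_k\le2k\sigma$ with $k<N$. For $b=x_k+\sigma$, the function $f_b$ gives the same answers at these points. Monotonicity on $f_b$ forces $|x_{k+1}-b|\le\sigma$, that is, $x_k\le x_{k+1}\le x_k+2\sigma$.

By induction $x_N\le R/2$. The error is therefore at least $f_R(x_N)-f_R(R-\sigma)\ge GR/4$. ∎

**THEOREM 5.3.** *For $2<p\le3$ and $N\ge1$, up to absolute constant factors,*

$$\mathcal E_p^\downarrow(N)\asymp\frac{LR^2}{N^2}+\min\Big\{\frac{LR^2}N,\ \frac{MR^p}{N^{p-1}}\Big\}.$$

*The upper bound is attained by a method that never overshoots.*

*Proof.* Run phases with center $0$, radius $R$ and targets $LR^2/4,\ LR^2/8,\dots$. Their lengths sum geometrically. By Lemma 5.1, any error $\epsilon\le LR^2/4$ is reached within

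$$O\big((LR^2/\epsilon)^{1/2}+(MR^p/\epsilon)^{1/(p-1)}\big)$$

queries. The better of this method and gradient descent gives the upper bound.

For the lower bound we combine Lemma 5.2 with a classical result [14, 15]. There is an absolute $c>0$ such that every method has error at least $cLR^2/N^2$ on some convex quadratic with an $L$-Lipschitz gradient and a minimizer of norm at most $R$. Such quadratics lie in $\mathcal F_p$. ∎

A Lipschitz Hessian, the case $p=3$, is thus the threshold. Below it, monotonicity worsens the exponent of $N$. At it, monotonicity costs a factor of order $1+MR/L$ as $N\to\infty$. Above it, monotonicity does not even change the leading constant.

## 6. Strongly convex functions.

The aim of the restarts in [11] is a linear rate when the strong convexity constant is unknown. Algorithm 2 gives the accelerated linear rate in that setting.

**THEOREM 6.1.** *Let $f$ be $\mu$-strongly convex and satisfy the two smoothness conditions of Definition 2.1 with $2<p\le3$. There is a method that knows only $L,M,p$, never overshoots, and reaches any error $\epsilon\in(0,1)$ within*

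$$C\sqrt{L/\mu}\,\ln(1/\epsilon)+C'$$

*queries. Here $C$ is absolute, while $C'$ may depend on $f,L,M,p$ but not on $\epsilon$.*

*Proof.* Keep a guess $K$ for $L/\mu$, initially $K=2$. A round that starts at a point with gradient $g\ne0$ consists of $3\log_2K$ phases. Phase $l=0,1,\dots$ is centered at its own starting point and uses

$$\epsilon_l=2^{-l}K\|g\|^2/(4L),\qquad R_l^2=4K\epsilon_l/L.$$

If the round does not divide the gradient norm by at least $K$, double $K$. By Lemma 5.1 no step overshoots, whatever the guess.

Suppose that $K\ge L/\mu$. Strong convexity gives

$$\tfrac\mu2\|x-x^*\|^2\le f(x)-f^*\le\|\nabla f(x)\|^2/(2\mu),$$

so the hypotheses of Lemma 5.1 hold in each phase in turn. The round ends with error at most $\|g\|^2/(2LK^2)$, and hence with gradient norm at most $\|g\|/K$. Thus $K$ is doubled finitely often and never exceeds $2L/\mu$.

After the last doubling every round divides the gradient norm by at least $K$, so the targets tend to zero. As $p>2$, the quantity $MR_l^p/\epsilon_l$ also tends to zero. All but finitely many rounds therefore cost $O(\sqrt K\ln K)$ queries, and each lowers $\ln\|g\|$ by at least $\ln K$. The bound $f-f^*\le\|g\|^2/(2\mu)$ completes the proof. ∎

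## 7. Conclusions.

Under a Lipschitz gradient alone, the heavy-ball update of [11] does not attain Nesterov's rates with constant or predetermined coefficients [7, 12]. We have used the same update on a local quadratic model, where it can run at its stability limit and overshoot harmlessly. On convex functions with a Hölder third derivative, this gives a descent method that is asymptotically optimal among all deterministic first-order methods. Its constant $1/2$ lies strictly between the constant $1/8$ for quadratics and the constant $1$ for general functions with a Lipschitz gradient.

These are results about oracle complexity. AWO relies on exact gradients at closely spaced points, and our bound on its remainder decays slowly. We have not treated noisy gradients or randomized methods. For $2<p\le3$, we also do not know whether a method that is allowed to go uphill can attain the constant $1/2$.
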